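# Core-Stable Public Goods with Submodular Utilities: Boosting Nash Welfare to the Optimal Factor e/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of indivisible public projects for voters with monotone submodular utilities, and ask how well the core can be approximated in polynomial time. When a constant additive slack is allowed, we show that the answer is $e/(e-1)$ in two standard models. Our main tool is a scale-free version of the non-oblivious function of Zhang et al. (2022), which takes the place of the logarithm in Nash welfare. Under a matroid constraint, local search on this function attains the factor $e/(e-1)$ exactly, with slack 2, for any number of voters. In participatory budgeting with arbitrary costs, averaging marginal values along a chain of $L$ solutions attains $e/(e-1)+O(1/L)$ with slack $L$. The same method attains 1.9 with slack 1. This improves the factor 2 known for unit costs, and it lowers the factor 67.37 of Munagala et al. (2022) to 3.8 under their definition. No constant slack lets a polynomial-query algorithm go below $e/(e-1)$ in either model.

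## 1 Introduction

Committee elections and participatory budgeting select one set of projects on behalf of many voters. A central fairness requirement for such decisions is the *core*: no group should be able to make all of its members better off with its proportional share of the resources (Fain et al., 2016; Aziz et al., 2017). With indivisible projects the core can be empty, so one asks that no group can improve by more than a multiplicative factor and a small additive slack.

For additive utilities under a matroid constraint, Fain et al. (2018) showed that local search on a smoothed Nash welfare needs no multiplicative loss. Projects often overlap in purpose, however, which makes utilities submodular. For this class, Munagala et al. (2022) obtained the factor 67.37 in participatory budgeting, and Mavrov et al. (2023) obtained the factor 2 when all costs are equal. With one voter the problem is submodular maximization, whose threshold is $e/(e-1)\approx1.582$. To our knowledge, it has remained open whether protecting all coalitions at once forces a larger factor.

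Local search on Nash welfare cannot answer this question, since even with one voter a local optimum may have half the optimal value. For a single objective, Zhang et al. (2022) remove this loss by averaging gradients along the segment from the origin to the current point. Their weights solve a factor-revealing problem. Fairness adds two requirements. Each voter's weights must be normalized by her own utility, and the normalized weights must still come from a potential, so that the search terminates. We construct a function that meets both. Our contributions are as follows.

1. We derive a non-oblivious replacement for the logarithm of a submodular utility. It is the logarithm of a weighted harmonic mean of the utility along the segment.

2. For every matroid, we give a randomized polynomial-time local search with factor $e/(e-1)$ and slack 2.

3. For participatory budgeting, we give a deterministic polynomial-time algorithm with factor $e/(e-1)+O(1/L)$ and slack $L$, or factor 1.9 and slack 1.

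4. We show that no constant slack circumvents the hardness of submodular maximization. The polynomial-time threshold is therefore $e/(e-1)$ in both models.

**Table 1.** Polynomial-time guarantees for the core, in the sense of Definition 1. "One project" means that the deviation is compared with the outcome plus the voter's best extra project.

| Method | Model | Utilities | Factor | Slack |
|---|---|---|---|---|
| Fain et al. (2018) | matroid | additive | $1$ | $2+\epsilon$ |
| **Algorithm 1** | matroid | submodular | $e/(e-1)$ | $2$ |
| Munagala et al. (2022) | budget | submodular | $67.37$ | one project |
| Mavrov et al. (2023) | budget, unit costs | submodular | $2+\epsilon$ | $1$ |
| **Algorithm 2** | budget | submodular | $3.8$ | one project |
| **Algorithm 2** | budget | submodular | $1.9$ | $1$ |
| **Algorithm 2** | budget | submodular | $e/(e-1)+O(1/L)$ | $L$ |

### 1.1 Related Work

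**The Core:** For approval ballots, Peters and Skowron (2020) proved that Proportional Approval Voting gives the factor 2, and Becker et al. (2026) announced that the exact core is non-empty. For submodular utilities, even the 1.015-approximate core can be empty (Munagala et al., 2022). The result of Mavrov et al. (2023) extends to a *restrained* core under matroids, a different notion that we do not treat. Other work relaxes a coalition's budget instead of its utility (Jiang et al., 2020), or studies divisible outcomes (arXiv:2612.10875).

**Non-Oblivious Search:** Guiding a search by an auxiliary objective goes back to Alimonti (1994) and Khanna et al. (1998). Filmus and Ward (2014) used it to maximize a submodular function over a matroid, and our exchange argument follows the pattern of theirs. Our starting point is the continuous formulation of Zhang et al. (2022), including their weight and their extremal profile.

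**Other Ingredients:** Summing local optimality conditions over a coalition is the method of Fain et al. (2018). The interpolated harmonic numbers in Section 4.2 appear in Mavrov et al. (2023). Building a solution in stages on residual utilities is in the spirit of continuous greedy (Calinescu et al., 2011).

## 2 Preliminaries

### 2.1 Submodularity

**Set Functions:** Let $M$ be a set of $m$ projects. Write $u(X\mid Y)=u(X\cup Y)-u(Y)$, and identify $j$ with $\{j\}$. A function $u$ is *monotone submodular* if $u(j\mid X)\ge u(j\mid Y)\ge0$ whenever $X\subseteq Y$. Two standard consequences are
$$\sum_{j\in T}u(j\mid X)\ge u(T)-u(X),\qquad \sum_{j\in X}u(j\mid X-j)\le u(X)-u(\emptyset).\tag{1}$$

**Continuous Functions:** A $C^1$ function $f:[0,1]^m\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla f(\boldsymbol x)\ge\nabla f(\boldsymbol y)\ge\boldsymbol 0$ whenever $\boldsymbol x\le\boldsymbol y$. We always take $f(\boldsymbol 0)=0$. Such a function is concave along nonnegative directions, so
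$$\langle\boldsymbol y,\nabla f(\boldsymbol x)\rangle\ge f(\boldsymbol x\vee\boldsymbol y)-f(\boldsymbol x)\ge\max\{0,\ f(\boldsymbol y)-f(\boldsymbol x)\}.\tag{2}$$

### 2.2 Notations and Concepts

Throughout, $\alpha=e/(e-1)$, and there are $n$ voters.

**Assumption 1.** Each utility $u_i:2^M\to\mathbb R_+$ is monotone submodular and given by a value oracle. Moreover, $u_i(\emptyset)=0$ and $u_i(j)\le1$ for all $j$.

The last condition only fixes each voter's unit: we may divide $u_i$ by the value of her best single project.

**Matroid Model** (Fain et al., 2018)**:** The feasible outcomes are the independent sets of a matroid of rank $k\ge1$, given by an independence oracle. A coalition $S\subseteq[n]$ may propose any independent set $T$, which is worth $\frac{|S|}{n}u_i(T)$ to voter $i$. This model includes deciding several issues simultaneously and allocating private goods.

**Budget Model** (Munagala et al., 2022)**:** Projects have costs $c_j>0$, and an outcome $W$ is feasible if $c(W)\le B$. A coalition $S$ may propose any $T$ with $c(T)\le\frac{|S|}{n}B$, which is worth $u_i(T)$ to voter $i$.

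**Definition 1.** A feasible outcome $W$ is in the *$(\gamma,\beta)$-core* if no nonempty coalition $S$ has a proposal worth at least $\gamma\,(u_i(W)+\beta)$ to every $i\in S$. We call $\gamma$ the *factor* and $\beta$ the *slack*.

## 3 Derivation of the Non-oblivious Nash Function

We begin with divisible outcomes, where no slack is needed.

**Definition 2.** A *profile* is a nondecreasing concave function $P\in C^1[0,1]$ with $P(0)=0<P(1)$.

If $f$ is monotone DR-submodular and $f(\boldsymbol x)>0$, then $P(z)=f(z\boldsymbol x)$ is a profile. For a weight $\omega\ge0$, let $\boldsymbol g=\int_0^1\omega(z)\nabla f(z\boldsymbol x)\,dz$. Since $\langle\boldsymbol x,\nabla f(z\boldsymbol x)\rangle=P'(z)$, inequality (2) gives
$$\langle\boldsymbol y-\boldsymbol x,\boldsymbol g\rangle\ge\int_0^1\omega\,\big(\max\{0,f(\boldsymbol y)-P\}-P'\big)\,dz.\tag{3}$$

A voter outside a coalition should resist a move by at most 1. A member of the coalition should support it in proportion to her relative gain. By (3), this leads to the following factor-revealing problem: find the least $\gamma$ such that every profile has a weight with
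$$\int_0^1\omega P'\le1,\qquad \int_0^1\omega\,(P+P')\le\gamma P(1)\int_0^1\omega,\qquad \gamma P(1)\int_0^1\omega\ge1.\tag{4}$$

The extremal profile of Zhang et al. (2022), $P(z)=1-e^{-z}$, has $P+P'=1$ and forces $\gamma\ge\alpha$. Their function is $F(\boldsymbol x)=\int_0^1e^{z-1}f(z\boldsymbol x)\,dz/z$. The field $\nabla F/f$ satisfies (4) with $\gamma=\alpha$, but in general it is not a gradient. The gradient $\nabla\ln F$ violates the third condition, because $F/f$ can be arbitrarily large.

We therefore let the shape of the weight depend on the profile. Define
$$\sigma(z)=\frac{e^z+e^{-z}-2}{z^2},\qquad q(z)=\frac z{P(z)},\qquad H(P)=\int_0^1\sigma q\,dz,\qquad \omega_P=\frac{\sigma q^2}{H(P)}.\tag{5}$$

**Theorem 1** (Proof in Appendix A.1)**.** *For every profile $P$, the weight $\omega_P$ satisfies all three conditions in (4) with $\gamma=\alpha$.*

We call $-\ln H(P)$ the *non-oblivious Nash function*. Like the logarithm, it changes by an additive constant when the utility is rescaled.

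### 3.1 Properties of the Non-oblivious Nash Function

The weight $\omega_P$ is exactly the one that appears in the gradient of this function.

**Proposition 1** (Proof in Appendix A.2)**.** *Let $f_1,\dots,f_n$ be monotone DR-submodular and positive at $\boldsymbol x$. Put $P_i(z)=f_i(z\boldsymbol x)$ and $\Phi_i(\boldsymbol x)=-\ln H(P_i)$.*

*(i) $\nabla\Phi_i(\boldsymbol x)=\int_0^1\omega_{P_i}(z)\nabla f_i(z\boldsymbol x)\,dz$.*

*(ii) Suppose $\boldsymbol x$ is stationary over $\mathcal C\subseteq[0,1]^m$, meaning that $\sum_i\langle\boldsymbol y-\boldsymbol x,\nabla\Phi_i(\boldsymbol x)\rangle\le0$ for all $\boldsymbol y\in\mathcal C$. Then no nonempty $S$ and $\boldsymbol y\in\mathcal C$ satisfy $\frac{|S|}nf_i(\boldsymbol y)>\alpha f_i(\boldsymbol x)$ for all $i\in S$.*

Rounding a fractional point could harm a few voters, and those voters could then form a blocking coalition. We therefore work directly with sets. Let $W_z$ contain each element of $W$ independently with probability $z$. We pad the expected utility with the extremal profile and define
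$$P_W(z)=\mathbb E\,u(W_z)+\alpha(1-e^{-z}),\qquad \Phi_u(W)=-\ln H(P_W).\tag{6}$$

**Theorem 2** (Proof in Appendix A.3)**.** *Let $u$ satisfy Assumption 1, and let $\pi:W\to T$ be a bijection that fixes every element of $W\cap T$. Put*
$$\Delta=\sum_{j\in W}\big[\Phi_u(W-j+\pi(j))-\Phi_u(W)\big].$$

*(i) $\Delta\ge-1$.*

*(ii) If $u(T)\ge\alpha(u(W)+2)$, then*
$$\Delta\ge\frac{u(T)}{\alpha(u(W)+2)}-1+\frac1{e\,(u(W)+1)}.$$

**Remark 1.** Passing from gradients to exchanges costs only the slack 2. The last term in (ii) absorbs sampling error and early termination, so the algorithm below loses nothing further.

## 4 Boosting Framework

Both of our algorithms certify stability by averaging each voter's marginal values along a path from the empty set to the outcome, with weights adapted to that voter. In the matroid model, the path consists of the random subsets $W_z$. In the budget model, the algorithm constructs the path.

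### 4.1 Boosting Local Search over a Matroid

Let $\Phi=\sum_i\Phi_{u_i}$ and $\Gamma=1/(ek(k+1))$.

> **Algorithm 1: Boosting Local Search**
>
> 1. Let $W$ be any basis.
> 2. Estimate $\Phi$ to within $\Gamma/8$ at $W$ and at every basis that differs from $W$ by one exchange.
> 3. If some exchange has estimated gain at least $\Gamma/2$, perform it and return to step 2.
> 4. Otherwise, output $W$.

**Theorem 3** (Proof in Appendix B)**.** *In the matroid model under Assumption 1, the $\big(\frac e{e-1},2\big)$-core is non-empty. With probability at least $1-\zeta$, Algorithm 1 finds a basis in it after $O(nk^2\log(k+1))$ exchanges, in time polynomial in $n$, $m$ and $\log(1/\zeta)$.*

**Remark 2.** The slack equals the one that Fain et al. (2018) obtained for additive utilities. Relative to their guarantee, submodularity costs exactly the factor that it costs a single voter.

### 4.2 Boosting Participatory Budgeting

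In the budget model a small coalition keeps the full value of its proposal. We then need separate bounds on what a voter pays and on what she would offer for the proposal, whereas (3) controls their difference. We obtain such bounds by releasing the budget in stages.

Let $h(t)=\int_0^t ds/\lceil s\rceil$ be the piecewise linear interpolation of the harmonic numbers, and let $\delta=1/(500m^2)$.

> **Algorithm 2: Boosting Budget Allocation**
>
> **Input:** $\tau_1,\dots,\tau_L>0$ with sum 1.
>
> 1. Set $W_0=\emptyset$.
> 2. For $l=1,\dots,L$:
>    - For $X\subseteq M\setminus W_{l-1}$, define $\Psi_l(X)=\sum_ih\big(u_i(X\mid W_{l-1})\big)-\frac{n}{\tau_lB}c(X)$.
>    - Start from $X=\emptyset$. While possible, delete a project whose deletion increases $\Psi_l$, or add a project whose addition increases $\Psi_l$ by more than $\delta$.
>    - Set $W_l=W_{l-1}\cup X$.
> 3. Output $W_L$.

The averaged gradient now becomes a personal price of voter $i$ for project $j$:
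$$p_{ij}=\sum_{l=1}^L\frac{\tau_l^2}{1+u_i(W_l\mid W_{l-1})}\;u_i(j\mid W_l).\tag{7}$$

**Lemma 1** (Proof in Appendix C.1)**.** *Algorithm 2 runs in time polynomial in $n$, $m$ and $L$. Its output is feasible, and $\sum_ip_{ij}\le nc_j/B+\delta$ for every project $j$.*

**Theorem 4** (Proof in Appendix C.2)**.** *Consider the budget model under Assumption 1.*

*(i) If $\tau_l=1/L$ for all $l$, the output is in the $(\alpha_L,L)$-core, where*
$$\alpha_L=\frac1{1-(1+1/L)^{-L}}=\frac e{e-1}+O(1/L).$$

*(ii) If $L=2$ and $(\tau_1,\tau_2)=(1/4,3/4)$, the output is in the $(1.9,1)$-core.*

**Remark 3.** Munagala et al. (2022) let a coalition block when $u_i(T)>\gamma\max_ju_i(W+j)$ for all its members. If every nonzero utility is scaled so that $\max_ju_i(j)=1$, then $u_i(W)+1\le2\max_ju_i(W+j)$. Part (ii) thus gives $\gamma=3.8$ under their definition.

## 5 Optimality of the Factor

We use two known facts about maximizing a monotone submodular function under a cardinality constraint. For any constant $\rho>1-1/e$, a $\rho$-approximation needs superpolynomially many value queries, even with randomization (Nemhauser and Wolsey, 1978; Vondrák, 2013). It is also NP-hard for explicitly given coverage functions (Feige, 1998).

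**Proposition 2** (Proof in Appendix D)**.** *Fix $1<\gamma<e/(e-1)$ and $\beta>0$. In either model, no algorithm with polynomially many value queries finds a $(\gamma,\beta)$-core outcome with constant probability on all one-voter instances. For explicit weighted coverage utilities, the task is NP-hard.*

## 6 Conclusion

We constructed a non-oblivious counterpart of Nash welfare and determined the best factor for approximating the core of submodular utilities in polynomial time with constant slack. The factor is $e/(e-1)$. It is attained exactly in the matroid model and approached arbitrarily closely in the budget model.

Two questions remain. With slack exactly 1 in the budget model, we only place the best polynomial-time factor in $[e/(e-1),\,1.9]$. Also, our lower bound is computational, so outcomes with a smaller factor may always exist.

## Appendix A. Proofs in Section 3

### A.1 Proof of Theorem 1

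Concavity gives $P(z)\ge zP(1)$. Hence $0<q\le1/P(1)$ on $(0,1]$, and all integrals below are finite.

*First condition.* Concavity also gives $zP'\le P$, that is, $qP'\le1$. Therefore $\int_0^1\sigma q^2P'\le\int_0^1\sigma q=H(P)$.

*Second condition.* Let $\varphi(z)=(1-e^{-z})/P(z)$ and $\varphi_1=\varphi(1)=1/(\alpha P(1))$. Since $z^2\sigma(z)=e^z(1-e^{-z})^2$, we have $\sigma q^2=e^z\varphi^2$. Direct computation gives
$$e^z\varphi^2P=(e^z-1)\varphi,\qquad \frac d{dz}\big[(e^z-1)\varphi\big]=(e^z+1)\varphi-e^z\varphi^2P'.$$
Consequently,
$$\sigma q^2(P+P')=2e^z\varphi-\frac d{dz}\big[(e^z-1)\varphi\big].$$
The function $\varphi\le q$ is bounded, so $(e^z-1)\varphi\to0$ as $z\to0$. Integrating, and using $2\varphi-\varphi_1\le\varphi^2/\varphi_1$, we obtain
$$\int_0^1\sigma q^2(P+P')=\int_0^1e^z(2\varphi-\varphi_1)\le\frac1{\varphi_1}\int_0^1e^z\varphi^2=\alpha P(1)\int_0^1\sigma q^2.$$
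Dividing by $H(P)$ proves the condition.

*Third condition.* Put $\xi=\alpha P(1)\,q$. The condition is equivalent to $\int_0^1\sigma\,(\xi^2-\xi)\ge0$. Since $P$ is nondecreasing, $\xi(z)\ge\alpha z$. Hence
$$\xi^2-\xi=\big(\xi-\tfrac12\big)^2-\tfrac14\ \ge\ \chi(z):=\big(\max\{0,\alpha z-\tfrac12\}\big)^2-\tfrac14.$$
Both $\chi$ and $\sigma(z)=2\sum_{l\ge1}z^{2l-2}/(2l)!$ are nondecreasing. Chebyshev's integral inequality therefore gives $\int_0^1\sigma\chi\ge\int_0^1\sigma\cdot\int_0^1\chi$. Finally, since $1.58<\alpha<1.6$,
$$\int_0^1\chi=\frac{(\alpha-1/2)^3}{3\alpha}-\frac14>\frac{1.08^3}{4.8}-\frac14>0.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

The gradient in $\boldsymbol x$ of $\sigma(z)z/f_i(z\boldsymbol x)$ is $-\sigma(z)z^2\nabla f_i(z\boldsymbol x)/f_i(z\boldsymbol x)^2$. It is bounded uniformly in $z$ on a neighborhood of $\boldsymbol x$, because $f_i(z\boldsymbol x)\ge zf_i(\boldsymbol x)$. Differentiating under the integral proves (i).

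For (ii), suppose that such $S$ and $\boldsymbol y$ exist. By (3) and the first condition in (4), every voter has $\langle\boldsymbol y-\boldsymbol x,\nabla\Phi_i(\boldsymbol x)\rangle\ge-1$. For $i\in S$, the other two conditions give
$$\langle\boldsymbol y-\boldsymbol x,\nabla\Phi_i(\boldsymbol x)\rangle\ge\big(f_i(\boldsymbol y)-\alpha f_i(\boldsymbol x)\big)\int_0^1\omega_{P_i}\ge\frac{f_i(\boldsymbol y)}{\alpha f_i(\boldsymbol x)}-1>\frac n{|S|}-1.$$
The sum over all voters is then positive, which contradicts stationarity. $\blacksquare$

### A.3 Proof of Theorem 2

Write $v=u(W)$, $U=u(T)$, $R(z)=\mathbb E\,u(W_z)$ and $P=P_W$. For $j\in W$, define
$$a_j(z)=\mathbb E\,u\big(\pi(j)\mid(W-j)_z\big),\qquad d_j(z)=\mathbb E\,u\big(j\mid(W-j)_z\big).$$
Both lie in $[0,1]$.

*The profile.* Differentiating the multilinear expression for $R$ gives $R'=\sum_jd_j$. Each $d_j$ is nonincreasing by submodularity. Thus $R$ is nondecreasing and concave with $R(0)=0$, and $P$ is a profile. It satisfies
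$$P(1)=v+1,\qquad P+P'=R+R'+\alpha.\tag{8}$$
Let $q$ and $\omega=\omega_P$ be as in (5), so that $q\le1/(v+1)$. For $0<z<1$, strict concavity gives $\alpha(1-e^{-z})>z$. Hence $P-z>R\ge zR'$, which implies
$$q<1,\qquad \frac{qR'}{1-q}=\frac{zR'}{P-z}\le1.\tag{9}$$
Couple the random sets by taking $(W-j)_z=W_z-j$. Submodularity and (1) then yield
$$A:=\sum_ja_j\ \ge\ \mathbb E\sum_{t\in T}u(t\mid W_z)\ \ge\ \max\{0,\ U-R\}.\tag{10}$$

*One exchange.* Since $\pi(j)\notin W-j$, the profile of $W-j+\pi(j)$ is $P^j=P+z(a_j-d_j)$. Therefore $z/P^j=q/(1+q(a_j-d_j))$. Using $-\ln t\ge1-t$, we get
$$\Phi_u(W-j+\pi(j))-\Phi_u(W)\ge\frac{H(P)-H(P^j)}{H(P)}=\int_0^1\omega\,\frac{a_j-d_j}{1+q(a_j-d_j)}\,dz.$$
The last denominator lies in $[1-q,1+q]$. Bounding the terms $a_j$ and $d_j$ separately and summing over $j$ gives
$$\Delta\ge\int_0^1\omega\left(\frac A{1+q}-\frac{R'}{1-q}\right)dz.\tag{11}$$

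*Part (i).* Drop the first term in (11). By (9),
$$\Delta\ge-\frac1{H(P)}\int_0^1\sigma q\cdot\frac{qR'}{1-q}\,dz\ge-1.$$

*Part (ii).* By (9), (10) and $q\le1/(v+1)$,
$$\frac A{1+q}\ge\frac{v+1}{v+2}\,U-R,\qquad \frac{R'}{1-q}=R'+\frac{qR'}{1-q}\le R'+1.$$
Substitute these bounds into (11). Then (8) and the second condition in (4) give
$$\Delta\ge\int_0^1\omega\Big(\frac{v+1}{v+2}U+\alpha-1-P-P'\Big)dz\ \ge\ \Big(\frac{v+1}{v+2}U-\alpha(v+1)+\alpha-1\Big)\int_0^1\omega.$$
The last parenthesis is positive when $U\ge\alpha(v+2)$. The third condition in (4) gives $\int_0^1\omega\ge1/(\alpha(v+1))$. Since $(\alpha-1)/\alpha=1/e$, the claim follows. $\blacksquare$

## Appendix B. Proof of Theorem 3

We use the exchange theorem of Brualdi (1969). For any two bases $W$ and $T$, there is a bijection $\pi:W\to T$ that fixes $W\cap T$ pointwise and makes every $W-j+\pi(j)$ a basis.

*A blocking coalition yields an improving exchange.* Suppose a basis $W$ is outside the $(\alpha,2)$-core, as witnessed by $S$ and $T$. By monotonicity we may extend $T$ to a basis. Every $i\in S$ has $u_i(T)\ge\frac n{|S|}\alpha(u_i(W)+2)$ and $u_i(W)\le k$. Apply Theorem 2(ii) to the voters in $S$ and Theorem 2(i) to the others:
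$$\sum_{j\in W}\big[\Phi(W-j+\pi(j))-\Phi(W)\big]\ge|S|\Big(\frac n{|S|}-1+\frac1{e(k+1)}\Big)-(n-|S|)\ge\frac1{e(k+1)}.$$
Some exchange therefore gains at least $\Gamma$. In particular, a basis that maximizes $\Phi$ is in the core.

*Correctness and number of exchanges.* Suppose all estimates are accurate. At termination every exchange gains less than $3\Gamma/4$, so the output is in the core. Each exchange that is performed gains at least $\Gamma/4$.

For any basis and voter, $z\le P_W(z)\le(k+2)z$. Since $1\le\sigma\le2$, we have $1/(k+2)\le H(P_W)\le2$. The number of exchanges is thus at most $4n\ln(2k+4)/\Gamma$. We halt the algorithm if it exceeds this bound.

*Estimation.* It suffices to estimate each $\Phi_u(W)$ to within $\epsilon=\Gamma/(8n)$. Let $\mu_l\in[0,l]$ be the mean utility of a uniformly random $l$-subset of $W$. Then
$$\frac{P_W(z)}z=\sum_{l=1}^k\binom{k-1}{l-1}z^{l-1}(1-z)^{k-l}\,\frac{k\mu_l}l+\alpha\,\frac{1-e^{-z}}z.\tag{12}$$
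By Hoeffding's inequality, $O(k^4\epsilon^{-2}\log(1/\zeta'))$ samples estimate $\mu_l$ to within $\epsilon/(4k)$, with failure probability at most $\zeta'$. The expression (12) is at least 1. Substituting the sample means therefore changes it by a relative error of at most $\epsilon/4$, and changes $\ln H$ by at most $\epsilon/2$.

After the substitution, the sum in (12) is a Bernstein polynomial with coefficients in $[0,k]$, and the second term is still at least 1. The integrand of $H$ is thus $O(k^2)$-Lipschitz and at least $1/(k+2)$. A Riemann sum with $O(k^3/\epsilon)$ nodes evaluates $\ln H$ to within a further $\epsilon/2$.

The algorithm estimates polynomially many means, each with fresh samples. Taking $\zeta'=\zeta/\mathrm{poly}(n,m)$ and a union bound completes the proof. $\blacksquare$

## Appendix C. Proofs in Section 4.2

### C.1 Proof of Lemma 1

We first record two properties of $h$.

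**Lemma 2.** *Let $t\ge0$.*

*(i) If $a\in[0,1]$, then $h(t+a)-h(t)\ge a/(t+1)$.*

*(ii) If $d_j\in[0,1]$ and $\sum_jd_j\le t$, then $\sum_j[h(t)-h(t-d_j)]\le1$.*

*Proof.* By concavity, $h(t+a)-h(t)\ge a\,[h(t+1)-h(t)]$. The bracket is the linear interpolation, between integers, of the convex function $1/(t+1)$. This proves (i).

For (ii), write $t=b+s$ with $b$ an integer and $0\le s<1$. The map $d\mapsto h(t)-h(t-d)$ is convex, nondecreasing and zero at 0. After padding with zeros, the vector $(d_j)$ is weakly majorized by the vector with $b$ entries equal to 1 and one entry equal to $s$. If $b=0$, the sum is therefore at most $s$. Otherwise it is at most
$$b\Big(\frac s{b+1}+\frac{1-s}b\Big)+\frac s{b+1}=1.\qquad\square$$

*Running time.* In each stage, $\Psi_l$ starts at 0, never decreases and is at most $nm$. There are thus at most $nm/\delta$ additions, and no more deletions than additions.

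*Feasibility.* Let $X$ be the final set of stage $l$. Put $t_{il}=u_i(X\mid W_{l-1})$, and put $d_{ij}=u_i(j\mid W_l-j)$ for $j\in X$. Applying (1) to $u_i(\cdot\mid W_{l-1})$ gives $\sum_{j\in X}d_{ij}\le t_{il}$. No deletion increases $\Psi_l$, so Lemma 2(ii) gives
$$\frac n{\tau_lB}\,c(X)\le\sum_i\sum_{j\in X}\big[h(t_{il})-h(t_{il}-d_{ij})\big]\le n.$$
Hence $c(X)\le\tau_lB$, and $c(W_L)\le B$.

*Prices.* At the end of stage $l$, no addition gains more than $\delta$. By Lemma 2(i), every $j\notin W_l$ satisfies
$$\sum_i\frac{u_i(j\mid W_l)}{1+t_{il}}\le\frac{nc_j}{\tau_lB}+\delta.$$
For $j\in W_l$ the left side is zero, so the inequality holds as well. Multiplying by $\tau_l^2$ and summing over $l$ proves the bound. $\blacksquare$

### C.2 Proof of Theorem 4

Let $S$ be nonempty and let $c(T)\le|S|B/n$. Prices are nonnegative, so Lemma 1 gives $\sum_{i\in S}\sum_{j\in T}p_{ij}\le|S|+m\delta$. Some $i\in S$ therefore has
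$$p:=\sum_{j\in T}p_{ij}\le1+\frac1{500m}.\tag{13}$$
For this voter, write $U=u_i(T)\le m$, $v=u_i(W_L)$, $r_l=U-u_i(W_l)$ and $t_l=r_{l-1}-r_l$. By (1) and (7),
$$p\ge\sum_{l=1}^L\tau_l^2\,\frac{r_l}{1+t_l}.\tag{14}$$
We show that she does not gain enough from $T$.

*Part (i).* Suppose $U\ge\alpha_L(v+L)$. Then $r_0\ge\dots\ge r_L=U-v>0$. Put $y_l=\ln\frac{r_{l-1}+1}{r_l}>0$ and $Y=\sum_ly_l$. We have $r_l/(1+t_l)=1/(e^{y_l}-1)$, which is convex in $y_l$. Jensen's inequality and (14) give
$$p\ge\frac1{L\,(e^{Y/L}-1)}.\tag{15}$$
By Bernoulli's inequality,
$$e^{-Y}=\frac{r_L}{U+1}\prod_{l=1}^{L-1}\frac{r_l}{r_l+1}\ \ge\ \frac{r_L-(L-1)}{U+1}=1-\frac{v+L}{U+1}\ \ge\ 1-\frac1{\alpha_L}+\frac1{\alpha_L(U+1)}.$$
Now $1-1/\alpha_L=(1+1/L)^{-L}\le1/2\le1/\alpha_L$. Together with $U\le m$, this gives $e^{-Y}\ge(1+1/L)^{-L}\,\frac{m+2}{m+1}$. It follows that
$$e^{Y/L}\le\Big(1+\frac1L\Big)\Big(1-\frac1{m+2}\Big)^{1/L}\le\Big(1+\frac1L\Big)\Big(1-\frac1{L(m+2)}\Big).$$
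Hence $L(e^{Y/L}-1)\le1-\frac1{m+2}$. By (15), $p\ge1+\frac1{m+1}$, which contradicts (13).

*Part (ii).* Suppose $U\ge1.9(v+1)$. Then
$$U+1\ge a:=1.9v+2.9,\qquad U-v\ge b:=0.9v+1.9.$$
Since $t_1+t_2=v$, inequality (14) and the Cauchy–Schwarz inequality give
$$16p+1\ge\frac{U+1}{1+t_1}+\frac{9(U-v)}{1+t_2}\ge\frac{a+9b+6\sqrt{ab}}{v+2}.$$
Here $a+9b=10(v+2)$, and $ab=1.71v^2+6.22v+5.51\ge1.3775\,(v+2)^2$. Thus $16p+1\ge10+6\sqrt{1.3775}>17.04$. This gives $p>1.0025$, which contradicts (13). $\blacksquare$

## Appendix D. Proof of Proposition 2

We remove the slack by standard partial enumeration. Take one voter and a cardinality constraint. This is an instance of both models, and a $(\gamma,\beta)$-core outcome $W$ satisfies $u(W)>\rho\max_Tu(T)-\beta$, where $\rho=1/\gamma\in(1-1/e,1)$ and $T$ ranges over feasible sets.

Let $f$ be a nonzero monotone submodular function with $f(\emptyset)=0$, to be maximized over sets of size $k$. Put $t=\lceil\beta/(1-\rho)\rceil$. If $k\le t$, solve the problem by enumeration. Otherwise, do the following for each $t$-set $Q$ with $f(Q)>0$:

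1. Keep the elements $j\notin Q$ with $f(j\mid Q)\le f(Q)/t$.
2. On these elements, compute a core outcome $W$ for $u=t\,f(\cdot\mid Q)/f(Q)$ with cardinality bound $k-t$.

Return the best set $Q\cup W$. Each such $u$ satisfies Assumption 1, and it is a weighted coverage function whenever $f$ is.

Order an optimal set $O$ greedily by marginal value, and let $Q$ consist of its first $t$ elements. By submodularity, every element of $O\setminus Q$ is kept. For this $Q$,
$$f(Q\cup W)\ge f(Q)+\rho\big(f(O)-f(Q)\big)-\frac\beta t\,f(Q)\ge\rho f(O).$$
Thus $O(m^t)$ calls to a core algorithm give a $\rho$-approximation. A constant success probability can be amplified by repetition. Since $t$ is a constant, the results quoted in Section 5 prove both claims. $\blacksquare$
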